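# Incomplete Rows at No Cost? When Listwise Deletion Can Be Beaten Uniformly and Efficiently in Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete-case analysis (CC, or listwise deletion) discards data, but the usual ways of keeping those data can increase the variance. Call an estimator *safe* if it is exactly unbiased and its covariance matrix is at most that of the CC estimator, at the given sample size and at every parameter value. For normal linear regression with $p$ predictors missing completely at random, we determine all missing patterns under which an estimator can be both safe and asymptotically efficient. Let $M$ be the set of predictors that are absent from every incomplete row. A safe sequence that is efficient at almost every parameter value exists if and only if $M$ is empty, or $M$ has one element and $p\ge4$. Such a sequence beats the CC estimator in finite samples and is asymptotically at least as good as pairwise deletion. The threshold at four predictors is a Stein phenomenon. When only $X_1$ has missing values, one incomplete row permits a uniformly better unbiased estimator of its coefficient if $p\ge4$ and there are at least $\max(p+2,15)$ complete rows. No number of incomplete rows does so if $p\le3$.

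*Keywords:* admissibility; asymptotic efficiency; available-case analysis; complete-case analysis; Stein phenomenon.

## 1. INTRODUCTION

Whether a regression should use its incomplete rows has been disputed since Glasser (1964), Haitovsky (1968) and Kim and Curry (1977). Xu, Chen and Li (2020) compared the asymptotic variances of the CC estimator and the available-case estimator (AC, or pairwise deletion). They found that the winner depends on the unknown covariances and coefficients. When only $X_1$ has missing values, the AC estimator of $\beta_1$ never wins. An analyst does not know the parameters, so the natural next question is whether *any* method can use the incomplete rows with a guarantee.

Asymptotic theory gives a partial answer. Maximum likelihood attains the information bound in the normal model, and efficient estimators are known in larger models (Robins, Rotnitzky and Zhao 1994; Berrett 2024). Risebrow and Berrett (2026) obtained minimax rates up to constants. None of these results orders the variances at a fixed sample size, and the order can be unfavorable. For an incomplete normal mean, Morrison (1971) showed that maximum likelihood loses to the CC mean at small correlations. Mani et al. (2025) proved an exact "no free lunch" result of this kind for prediction-powered inference. The work closest to ours is that of Conniffe (1983), who derived unbiased regression estimators and their exact variances for one incomplete pattern; see also Gourieroux and Monfort (1981). These finite-sample results concern particular estimators.

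We consider all unbiased estimators and all patterns of missing predictors. Our main result, Theorem 3.3, says exactly when uniform finite-sample improvement over CC is compatible with asymptotic efficiency.

Several ideas are borrowed. The safety criterion is the one used in the recovery of interblock information (Graybill and Deal 1959; Brown and Cohen 1974). Brown (1990) discovered that shrinking nuisance coefficients can improve a single coefficient in a random design. Spiess (2017) obtained an unbiased improvement when the predictor of interest is exogenous to at least three controls. Both use knowledge about the predictor distribution, whereas our covariance matrix is unrestricted. Our impossibility proof adapts the method of Blyth (1951) and the energy criterion of Brown (1971). Our constructions use the identity of Stein (1981) and sample splitting (Schick 1986).

Section 2 gives the model and the efficiency bound. Section 3 states the results, Section 4 illustrates them, and Section 5 discusses their limits. The proofs of the results in Section 3 are in the appendices.

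## 2. BACKGROUND

### 2.1 Model and Safe Estimators

Let $Z=(X^T,Y)^T\sim N_{p+1}(0,\Sigma)$, where $\Sigma$ is an unknown positive definite matrix with blocks $\Sigma_x,\Sigma_{xy},\Sigma_y$. Put $\beta=\Sigma_x^{-1}\Sigma_{xy}$, $\varepsilon=Y-X^T\beta$ and $\sigma^2=\operatorname{Var}\varepsilon$. Rows are independent, the response is always observed, and predictors are missing completely at random. We condition on the missingness indicators.

There are $n\ge p+2$ complete rows, with design $\mathbf X=(x_1,\dots,x_p)$ and response vector $y$. For each proper subset $S$ of $\{1,\dots,p\}$, there are $n_S$ rows that record only $(X_S,Y)$. Assume that $\mathcal S=\{S:n_S>0\}$ is nonempty, and let
$$A=\bigcup_{S\in\mathcal S}S,\qquad M=\{1,\dots,p\}\setminus A .$$

The CC estimator $\hat\beta=(\mathbf X^T\mathbf X)^{-1}\mathbf X^Ty$ has covariance $\sigma^2\Sigma_x^{-1}/(n-p-1)$. Its residual sum of squares is denoted by $\mathrm{RSS}$. By completeness, $\hat\beta$ is the best unbiased estimator based on the complete rows. Any unbiased improvement is therefore due to the incomplete rows.

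A *correction* is a statistic $\Delta$ with mean zero and finite variance for every $\Sigma$. Its *gain* is
$$\mathcal G(\Delta)=\operatorname{Cov}(\hat\beta)-\operatorname{Cov}(\hat\beta+\Delta).$$
The estimator $\hat\beta+\Delta$ is *safe* if $\mathcal G(\Delta)\succeq0$ for every $\Sigma$. We use three elementary facts.

- The gain is concave in $\Delta$ in the semidefinite order.
- If $a^T\mathcal G(\Delta)a\ge0$, then $E(a^T\Delta)^2\le4\operatorname{Var}(a^T\hat\beta)$.
- A correction is uncorrelated with every score, since normal likelihood ratios are differentiable in $L^2$.

### 2.2 The Efficiency Bound

In asymptotic statements, $p$ and $\mathcal S$ are fixed and $n_S/n\to\lambda_S\in(0,\infty)$ for $S\in\mathcal S$.

Let $q_S(Z)$ list the distinct squares and products of the entries of $(X_S,Y)$, and let $q$ stack the $q_S$. For each $S$, subtract the average of $q_S$ over the complete rows from its average over the rows of pattern $S$. Stack these differences into a vector $D$. Define
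$$\Lambda_0=\operatorname{Cov}(q),\qquad \Lambda_1=\operatorname{diag}_{S\in\mathcal S}\{\lambda_S^{-1}\operatorname{Cov}(q_S)\}\succ0,\qquad B=\operatorname{Cov}(\Sigma_x^{-1}X\varepsilon,q),$$
$$H=B(\Lambda_0+\Lambda_1)^{-1},\qquad G=HB^T=H(\Lambda_0+\Lambda_1)H^T .$$
The following calculation is standard.

**Proposition 2.1:** The Cramér–Rao bound for $\beta$, multiplied by $n$, tends to $\sigma^2\Sigma_x^{-1}-G$. This is at most the asymptotic covariance of the AC estimator. Moreover,
$$a^TGa=0\iff a_A=0\ \text{ and }\ a^T\beta=0. \tag{1}$$

*Proof.* The rows of each pattern form an exponential family whose sufficient statistic has mean linear in $\Sigma$. The information bound is therefore the covariance of the best linear combination of these statistics that is unbiased for the linearization of $\beta$. Every such unbiased combination is the linearization of $\hat\beta$ plus $hD$ for some matrix $h$. The linearization of the AC estimator is one of them. In the limit the best choice is $h=H$, and it gains $G$.

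For (1), put $U=a^T\Sigma_x^{-1}X$. The covariances of $U\varepsilon$ with $X_jX_k$, $X_jY$ and $Y^2$ are $0$, $\sigma^2a_j$ and $2\sigma^2a^T\beta$, respectively. ∎

A sequence $\hat\beta+\Delta_n$ is called *efficient at* $\Sigma$ if $n\mathcal G(\Delta_n)\to G$ there.

## 3. COMPARISON WITH THE CC ESTIMATOR

### 3.1 Predictors Recorded in Some Incomplete Row

Fix $S\in\mathcal S$ with $k=|S|\ge1$. Write $\Sigma_S=\operatorname{Cov}(X_S)$ and $s^2=\operatorname{Var}(Y\mid X_S)$. Regress $Y$ on $X_S$ in the complete rows, obtaining coefficients $\hat\delta$ and residual sum of squares $\mathrm{RSS}_S$. Let $\tilde\delta$ be the coefficients after the rows of pattern $S$ are added. Define
$$\tilde\beta_S=\hat\beta_S+c\,w\,(\tilde\delta-\hat\delta),\qquad w=\frac{\mathrm{RSS}}{\mathrm{RSS}_S},\qquad c=\frac{n-k-2}{n-p+2}, \tag{2}$$
and $\tilde\beta_j=\hat\beta_j$ for $j\notin S$. Adjustments of this type go back to Gourieroux and Monfort (1981) and Conniffe (1983). What we need is a guarantee for every $n$ and every $\Sigma$. Below, $[\Sigma_S^{-1}]$ denotes $\Sigma_S^{-1}$ padded with zeros to size $p\times p$.

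**Proposition 3.1:** (See Appendix A for proof.)

(i) For all $n\ge p+2$ and $n_S\ge1$, the estimator (2) is safe. Its gain is at least
$$c^2s^2E(w^2)\left(\frac1{n-k-1}-\frac1{n+n_S-k-1}\right)[\Sigma_S^{-1}]. \tag{3}$$

(ii) If $A=\emptyset$, every safe estimator equals $\hat\beta$ almost surely.

Averaging (2) over the nonempty patterns gives a safe estimator that strictly improves every $a^T\hat\beta$ with $a_A\neq0$.

### 3.2 Predictors Absent from All Incomplete Rows

Let $l\in M$. By (1), the incomplete rows give no first-order gain for $\beta_l$ when $\beta_l=0$. One might expect that any attempt to use them must lose at such parameters. This is true for up to three predictors and can fail for four.

**Theorem 3.2:** (See Appendices B and C for proof.)

(i) Suppose $|A|\ge3$ or $M=\emptyset$, and $n\ge\max(p+2,15)$. There is a correction $\Delta^*$ whose gain is positive definite for every $\Sigma$. More precisely, with $\ell=\operatorname{tr}\Sigma+\operatorname{tr}\Sigma^{-1}$ and an absolute constant $C_0$,
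$$\mathcal G(\Delta^*)\succeq n^{-C_0}\ell^{-12}I_p. \tag{4}$$

(ii) Suppose $p\le3$ and $l\in M$. An unbiased estimator of $\beta_l$ whose variance never exceeds that of $\hat\beta_l$ equals $\hat\beta_l$ almost surely. This holds for all $n\ge p+2$ and all $n_S$.

In (i), the three predictors need not be recorded in the same incomplete row.

### 3.3 Safety Together with Efficiency

"Almost every $\Sigma$" refers to Lebesgue measure.

**Theorem 3.3:** (See Appendices D and E for proof.) A sequence of estimators of $\beta$ that is safe for every $n$ and efficient at almost every $\Sigma$ exists if and only if
$$M=\emptyset,\qquad\text{or}\qquad |M|=1\ \text{ and }\ p\ge4. \tag{5}$$
More precisely:

(i) Under (5), the sequence can be chosen with positive definite gain for every $\Sigma$ and every $n\ge\max(p+2,15)$. It is efficient at every $\Sigma$ if $M=\emptyset$, and at every $\Sigma$ with $\beta_M\ne0$ if $|M|=1$.

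(ii) Suppose (5) fails and $\hat\beta+\Delta_n$ is safe for infinitely many $n$. Then for every $l\in M$ and almost every $\Sigma$,
$$\liminf_{n\to\infty}\,n|\mathcal G(\Delta_n)_{ll}|=0<G_{ll}.$$

(iii) For every pattern with $A\ne\emptyset$, the subvector $\beta_A$, considered alone, has a safe sequence of estimators that is efficient at every $\Sigma$.

Thus, when (5) fails, every unbiased efficient sequence is worse than CC for some contrast and some $\Sigma$ at *every* sufficiently large sample size.

With one incomplete pattern, we can also identify the best gain that safety permits. After multiplication by $n$, the bound (3) tends to
$$G_S=\frac{\lambda_S}{1+\lambda_S}\,\frac{\sigma^4}{s^2}\,[\Sigma_S^{-1}]. \tag{6}$$

**Proposition 3.4:** (See Appendix E for proof.) Let $\mathcal S=\{S\}$ with $S\neq\emptyset$, and suppose (5) fails. If a safe sequence satisfies $n\mathcal G(\Delta_n)\to G'$ at almost every $\Sigma$, then $G'\preceq G_S$ at almost every $\Sigma$. In this sense (2) is asymptotically optimal among safe estimators.

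### 3.4 Summary

Table 1 applies the results to the three designs considered by Xu, Chen and Li (2020).

**Table 1.** Existence of safe estimators that are efficient almost everywhere ($p\ge2$).

| Predictors in incomplete rows | $M$ | For $\beta_1$ alone | For the vector $\beta$ |
|---|---|---|---|
| Random deletion from every predictor | $\emptyset$ | Yes | Yes |
| Pattern (a): $X_1$ only | $\{2,\dots,p\}$ | Yes | No |
| Pattern (b): $X_2,\dots,X_p$, with $p\le3$ | $\{1\}$ | No | No |
| Pattern (b): $X_2,\dots,X_p$, with $p\ge4$ | $\{1\}$ | Yes | Yes |

**Remark:** Unknown means do not change the conclusions for location-invariant estimators, provided each pattern has at least two rows. For the constructions, take orthonormal contrasts within each pattern, which reduces every row count by one. The remaining invariant data are differences between pattern means. They are independent of the contrasts, and their law depends only on the covariance of $(X_A,Y)$. The impossibility proofs therefore apply with these differences included among the incomplete data.

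## 4. NUMERICAL ILLUSTRATION

We use the example of Xu, Chen and Li (2020), with two unit-variance predictors, $\sigma^2=1$, 900 complete rows, and 100 rows lacking $X_2$. The CC and AC columns of Table 2 are their theoretical values. The last column is computed from (6). No simulation is involved.

**Table 2.** Asymptotic variance of estimators of $\beta_1$, in units of $10^{-3}$.

| Correlation | $\beta_2$ | CC | AC | Estimator (2) |
|---|---|---|---|---|
| 0.516 | 0.279 | 1.51 | 1.44 | 1.41 |
| 0.516 | 1.116 | 1.51 | 1.74 | 1.46 |
| 0.900 | 0.279 | 5.85 | 8.19 | 5.74 |

The ranking of AC and CC changes between rows, while (2) improves on both in all three.

## 5. DISCUSSION

The choice between AC and CC depends on unknown parameters. Whether the incomplete rows can be used fully without ever increasing the variance depends only on $p$ and $|M|$, which the analyst can see.

The results rely on normality and on exact unbiasedness. Estimator (2) is ready for use, but the estimators in Theorems 3.2 and 3.3 serve to prove existence. The constants in (4) are very conservative, and the efficient sequence is chosen by a diagonal argument.

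One finite-sample question remains open. If $|A|\in\{1,2\}$ and $p\ge4$, we do not know whether a safe estimator can improve a coefficient in $M$ at higher order. Theorem 3.3 does cover these patterns and rules out safe efficient estimation in them.

## Appendix A: Proof of Proposition 3.1

**(i)** Let $L$ be the complement of $S$, and put $m=p-k$, $\nu=n-k\ge3$ and $r=n-p$. Condition on the $X_S$-designs $W$ of the complete rows and $W_0$ of the rows of pattern $S$.

Regress $(X_L,Y)$ on $X_S$ in the complete rows. This gives coefficients $(\hat\Gamma,\hat\delta)$ and a residual cross-product matrix $T\sim\mathrm{Wishart}(\nu,\Omega)$, where $\Omega=\operatorname{Cov}\{(X_L,Y)\mid X_S\}$. The matrix $T$ is independent of $(\hat\Gamma,\hat\delta,\tilde\delta)$ and of the designs. Both $w$ and $\hat\beta_L=T_{LL}^{-1}T_{LY}$ are functions of $T$, and $\hat\beta_S=\hat\delta-\hat\Gamma\hat\beta_L$. Hence the added term in (2) is a correction, and it is uncorrelated with $\hat\beta_L$.

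Put $b=\Omega_{LY}/s^2$ and $K=(W^TW)^{-1}-(W^TW+W_0^TW_0)^{-1}$. Given $T$ and the designs,
$$\operatorname{Cov}(\tilde\delta-\hat\delta)=s^2K,\qquad \operatorname{Cov}(\hat\beta_S,\tilde\delta-\hat\delta)=-s^2(1-b^T\hat\beta_L)K .$$
So the gain vanishes outside the $S\times S$ block, where it equals
$$s^2\big[2c\,E\{w(1-b^T\hat\beta_L)\}-c^2Ew^2\big]\,EK. \tag{7}$$

A linear change of $X_L$ leaves $w$ and $b^T\hat\beta_L$ unchanged, so assume $\operatorname{Cov}(X_L\mid X_S,Y)=I_m$. We use standard Wishart facts (Muirhead 1982, Theorems 3.2.10 and 3.2.12). Given $T_{YY}$:

- $z=T_{LY}/\sqrt{T_{YY}}$ is $N(\mu,I_m)$ with $\mu=b\sqrt{T_{YY}}$;
- $Q=T_{LL}-zz^T$ is $\mathrm{Wishart}(\nu-1,I_m)$ and independent of $z$;
- $V=|z|^2/z^TQ^{-1}z$ is $\chi_r^2$ and independent of $z$.

The Sherman–Morrison formula gives $w=V/(V+|z|^2)$ and $b^T\hat\beta_L=w\mu^TQ^{-1}z$. By symmetry about the direction of $z$, $E(Q^{-1}z\mid z,V)=z/V$. Put $h=V/(V+|z|^2)^2$, which is integrable because $r+m\ge3$. Then
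$$E\{w(1-b^T\hat\beta_L)\}=Ew^2+E\{h\,z^T(z-\mu)\}.$$
Integration by parts in $V$ and in $z$ gives, respectively,
$$Ew^2=E(Vh)=E\{h(r+2-4w)\},\qquad E\{h\,z^T(z-\mu)\}=E\{h(m-4+4w)\}.$$
The sum is $(\nu-2)Eh$. This is at least $cEw^2$, since $Ew^2\le(r+2)Eh$. The bracket in (7) is therefore at least $c^2Ew^2$. The formula for the mean of an inverse Wishart matrix now gives (3).

**(ii)** Fix $\Sigma_y$ and take $\beta=0$. Replacing $X$ by $X+bY$ leaves the incomplete rows unchanged, and its score at $b=0$ is $\Sigma_x^{-1}\mathbf X^Ty$. Thus $E(\mathbf X^Ty\,\Delta^T)=0$ for every $\Sigma_x$. In this submodel $\mathbf X^T\mathbf X$ is complete and sufficient, so $E(\mathbf X^Ty\,\Delta^T\mid\mathbf X^T\mathbf X)=0$. Hence $E(\hat\beta\Delta^T)=0$ and $\mathcal G(\Delta)=-\operatorname{Cov}\Delta$. Safety forces $\Delta=0$ almost surely in this submodel. The same holds for every $\Sigma$, because all the laws have the same null sets. ∎

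## Appendix B: Proof of Theorem 3.2(i)

**Step 1: vector fields.** We use fields $F=\mathbf Xf(\mathbf X)\in\mathbb R^n$ and write $\operatorname{div}_jF=\sum_i\partial F_i/\partial x_{ij}$. We require $\operatorname{div}_jF=0$ for all $j\in M$.

For $j\in A$, take $F^j=x_j/|x_j|^2$. Then $f^j=e_j/|x_j|^2$, and the only nonzero divergence is $\operatorname{div}_jF^j=(n-2)/|x_j|^2$.

If $M\neq\emptyset$, relabel so that $1,2,3\in A$. Let $P$ project onto the columns of $W=(x_1,x_2,x_3)$. For $l\in M$ put
$$\omega=\frac{\det W^TW}{|x_1|^2|x_2|^2|x_3|^2},\qquad \rho=\frac{|Px_l|^2}{|x_l|^2},\qquad F^l=\omega\,\frac{(3-2\rho)x_l-(n-2)Px_l}{|x_l|^2}.$$
The function $\rho$ is homogeneous of degree zero in $x_l$, and $\operatorname{div}_l(Px_l/|x_l|^2)=(3-2\rho)/|x_l|^2$. Hence $\operatorname{div}_lF^l=0$. No other column in $M$ enters $F^l$. Since $3-2\rho\ge1$,
$$f^l_l\ge\omega/|x_l|^2. \tag{8}$$
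This is where three recorded predictors are needed.

For $j\le3$, let $h_j$ be the distance from $x_j$ to the span of the other two columns of $W$. Then $\omega\le h_j^2/|x_j|^2\le1$. The coefficient of $x_j$ in $Px_l$ is at most $|x_l|/h_j$ in absolute value. Along a unit direction in $x_j$, the derivatives of $P$, $\rho$ and $\log\omega$ have norm at most $4/h_j$. Therefore, for $j\le3$ and an absolute constant $C$,
$$|F^l|\le\frac{Cn\sqrt\omega}{|x_l|},\qquad |f_j^l|+|\operatorname{div}_jF^l|\le\frac{Cn^2\sqrt\omega}{|x_j||x_l|}. \tag{9}$$
All these fields are smooth outside an algebraic set of codimension at least two, and their first derivatives are integrable under every normal law in the model. Stein's identity therefore gives
$$E(y^TF)=\sum_j\operatorname{Cov}(X_j,Y)\,E\operatorname{div}_jF. \tag{10}$$

**Step 2: corrections.** For $j\in A$, let $u_j$ be the value of $X_jY$ in a fixed incomplete row that records $X_j$. Let $u_0$ be the value of $Y^2$ in a fixed incomplete row. These rows may coincide. Define
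$$\Delta[F]=\frac{\mathrm{RSS}}{|y|^2}\Big\{\Big(1+\frac{2u_0}{|y|^2}\Big)y^TF-\sum_{j\in A}u_j\operatorname{div}_jF\Big\}.$$
The moment bounds in Step 3 show that each term is square integrable, which justifies the interchanges of integrals below. We claim that
$$E\Delta[F]=0,\qquad\operatorname{Cov}(\hat\beta,\Delta[F])=\sigma^2E\{\mathrm{RSS}\,\kappa(|y|^2)f\}, \tag{11}$$
where
$$\kappa(v)=\frac12\int_0^\infty\frac{1+t\Sigma_y}{1+t\sigma^2}e^{-tv/2}\,dt\ \in\ \Big[\frac1v,\ \frac1v+\frac{2\Sigma_y}{v^2}\Big].$$

Averaging $\Delta[F]$ over the incomplete rows gives
$$\frac12\int_0^\infty(1+t\Sigma_y)\,e^{-t|y|^2/2}\,\mathrm{RSS}\;\xi_t\,dt,\qquad \xi_t=y^TF-\sum_{j=1}^p\frac{\operatorname{Cov}(X_j,Y)}{1+t\Sigma_y}\operatorname{div}_jF .$$
Tilting the law of the complete rows by $e^{-t|y|^2/2}$ adds $t$ to the last diagonal entry of $\Sigma^{-1}$. Under the tilted normal law, $\operatorname{Cov}(X_j,Y)$ is divided by $1+t\Sigma_y$, and the residual variance is $\sigma_t^2=\sigma^2/(1+t\sigma^2)$.

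By (10), $E_t\xi_t=0$. Conditioning on $\mathbf X$ then gives $E_t(\hat\beta\xi_t)=\sigma_t^2E_tf$. Both $\hat\beta$ and $\xi_t$ are functions of $(\mathbf X,\mathbf X^Ty)$, which is independent of $\mathrm{RSS}$ under the tilted law. Multiplying by $\mathrm{RSS}$ and integrating over $t$ proves (11).

**Step 3: moment bounds.** The statistics $\Delta[F^j]$ transform like $\beta_j$ under rescaling of the variables. We may thus assume that all variances equal one. Let $d\le1$ be the determinant of the covariance matrix of $(X_1,X_2,X_3)$, with $d=1$ if $M=\emptyset$.

Each of $|x_j|^2$ and $|y|^2$ is $\chi_n^2$, and $\mathrm{RSS}/\sigma^2$ is $\chi^2_{n-p}$. Also $\det(W^TW)/d$ is a product of $\chi_n^2$, $\chi_{n-1}^2$ and $\chi_{n-2}^2$ variables. The $u_j$ have bounded second moments and are independent of the complete rows.

By (9) and $|y^TF|\le|y||F|$, the square of each term of $\Delta[F]$ is bounded by a monomial in these variables. The same is true of the absolute integrands in (11), after splitting the upper bound on $\kappa$. Each denominator consists of $\chi_n^2$ variables of total degree at most seven. For $n\ge15$, such variables have bounded inverse moments of order $29/4$. Hölder's inequality thus gives upper bounds polynomial in $n$, whatever the correlations. For lower bounds, use (8), $\kappa(v)\ge1/v$, and $EU\ge\exp(E\log U)$ for positive $U$.

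It follows that, with $N=n^{C_1}$ for a large absolute constant $C_1$,
$$\begin{aligned}
j\in A:&\quad \operatorname{Cov}(\hat\beta,\Delta[F^j])=g_je_j, && g_j\ge\sigma^4/N, && E\Delta[F^j]^2\le N\sigma^4/p,\\
l\in M:&\quad \operatorname{Cov}(\hat\beta,\Delta[F^l])=g_le_l+b_l, && g_l\ge\sigma^4d/N, && E\Delta[F^l]^2\le N\sigma^4d/p .
\end{aligned}$$
Here $b_l$ is supported on $A$ and $|b_l|\le N\sigma^4\sqrt d/p$.

**Step 4: the gain.** Put $\eta=N^{-2}$ and $\eta'=N^{-6}/4$. Set $\Delta_j^*=-\eta\Delta[F^j]$ for $j\in A$ and $\Delta_l^*=-\eta'\Delta[F^l]$ for $l\in M$. For $a\in\mathbb R^p$, write $\alpha=|a_A|$ and $\zeta=\sqrt d\,|a_M|$. Then
$$\frac{a^T\mathcal G(\Delta^*)a}{\sigma^4}\ge\Big(\frac{2\eta}N-N\eta^2\Big)\alpha^2+\Big(\frac{2\eta'}N-N\eta'^2\Big)\zeta^2-2\eta'N\alpha\zeta .$$
Since $2N\alpha\zeta\le2N^3\alpha^2+\zeta^2/(2N)$, the right side is at least
$$\frac{\alpha^2}{2N^3}+\frac{\zeta^2}{8N^7}\ge\frac{d|a|^2}{8N^7}.$$

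In the original units, all eigenvalues of $\Sigma$ lie in $[1/\ell,\ell]$. The standardized value of $\sigma^4$ is at least $\ell^{-4}$, and $d\ge\ell^{-6}$. Undoing the standardization costs a further factor of at most $\ell^2$. This proves (4). ∎

For any nonempty $A$, the same argument without the fields $F^l$ proves (4) for the subvector $\beta_A$.

## Appendix C: Proof of Theorem 3.2(ii)

The case $p=1$ is Proposition 3.1(ii). Let $p\ge2$ and $1\in M$. The lemma below holds for every such $p$ and is used again in Appendix E.

Fix the covariance matrix $\Sigma_0$ of $(X_{-1},Y)$. Write $Y=X_{-1}^T\delta+\varepsilon$ for the corresponding regression, with residual variance $\sigma^2$, and put $\Sigma_{-1}=\operatorname{Cov}(X_{-1})$. Let $P_{\gamma,\tau}$ be the law under which
$$X_1=X_{-1}^T\gamma+\tau U,$$
where $U$ is standard normal and independent of $(X_{-1},Y)$. Under these laws $\beta_1=0$. Put $\nu=n-p+1\ge3$.

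**Lemma C:** Let $\Delta$ be a scalar correction with $\operatorname{Var}(\hat\beta_1+\Delta)\le\operatorname{Var}(\hat\beta_1)$ for all $\Sigma$. For every compactly supported Lipschitz function $\psi$ on $\mathbb R^{p-1}$ and every $\tau>0$,
$$\int\psi(\gamma)^2E_{\gamma,\tau}\Delta^2\,d\gamma\le\Big(\frac{26}\nu\Big)^2\mathcal I,\qquad \mathcal I=\frac{\sigma^2}{\nu-1}\int\nabla\psi^T\Sigma_{-1}^{-1}\nabla\psi\,d\gamma .$$

*Proof.* Let $W=(x_2,\dots,x_p)$ and write $x_1=W\hat\gamma+r$ with $r\perp W$. Then $\hat\beta_1=y^Tr/|r|^2$.

Let $\mathcal F$ consist of $W$, $y$ and the incomplete rows. Its law does not depend on $(\gamma,\tau)$. Given $\mathcal F$, the vectors $\hat\gamma$ and $r$ are independent. The first is $N(\gamma,\tau^2(W^TW)^{-1})$. The second has the $N(0,\tau^2I_\nu)$ density $\varphi_\tau$ on $W^\perp$.

Let $m_s$ be the convolution of $\psi^2$ with $N(0,s^2(W^TW)^{-1})$, and define
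$$\langle g\rangle_{s,t}=E\iint g\;m_s(\hat\gamma)\varphi_t(r)\,d\hat\gamma\,dr,\qquad j(t)=\langle\Delta^2\rangle_{t,t}^{1/2}.$$
The quantity to be bounded is $j(\tau)^2$. The variance assumption gives
$$j(\tau)^2\le2|\langle\Delta\hat\beta_1\rangle_{\tau,\tau}|,\qquad t^2j(t)^2\le\frac{4\sigma^2}{\nu-2}\int\psi^2. \tag{12}$$

*Step 1: unbiasedness.* Write $\boldsymbol\varepsilon=y-W\delta$, and let $\hat\delta$ be the coefficients of $y$ on $W$. Perturbing $X_1$ by a multiple of $\varepsilon$ leaves the law of $\mathcal F$ unchanged. At $P_{\gamma,t}$, the score of this perturbation is $t^{-2}$ times
$$\boldsymbol\varepsilon^T(x_1-W\gamma)=y^Tr+(\hat\delta-\delta)^TW^TW(\hat\gamma-\gamma).$$
This is uncorrelated with $\Delta$. Also, $t^{-2}W^TW(\hat\gamma-\gamma)$ is the score for $\gamma$. Multiplying by $\psi^2$ and integrating by parts in $\gamma$ gives
$$\langle\Delta\,y^Tr\rangle_{t,t}=2t^2\int\psi\,\nabla\psi^TE_{\gamma,t}\{\Delta(\hat\delta-\delta)\}\,d\gamma .$$
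Since $\operatorname{Cov}(\hat\delta)=\sigma^2\Sigma_{-1}^{-1}/(\nu-1)$, the Cauchy–Schwarz inequality yields
$$|\langle\Delta\,y^Tr\rangle_{t,t}|\le2t^2\sqrt{\mathcal I}\,j(t). \tag{13}$$

*Step 2: changing the first scale.* Let $t\le\tau$. Given $W$, we have $m_s(\cdot)=E\psi^2(\cdot-s\xi)$ with $\xi\sim N(0,(W^TW)^{-1})$. By the triangle inequality in $L^2(\xi)$,
$$\int(\sqrt{m_\tau}-\sqrt{m_t})^2\le E\int\{\psi(\cdot-\tau\xi)-\psi(\cdot-t\xi)\}^2\le(\tau-t)^2\int\nabla\psi^T(W^TW)^{-1}\nabla\psi .$$
When $r$ has density $\varphi_t$, $E\{(y^Tr)^2\mid W\}=\nu\sigma^2t^2$. Moreover $\varphi_t\le(\tau/t)^\nu\varphi_\tau$, so $\langle\Delta^2\rangle_{\tau,t}\le(\tau/t)^\nu j(\tau)^2$. Factoring $m_\tau-m_t$ as a difference of squares and applying Cauchy–Schwarz gives
$$|\langle\Delta\,y^Tr\rangle_{\tau,t}-\langle\Delta\,y^Tr\rangle_{t,t}|\le t(\tau-t)\sqrt{\nu\mathcal I}\,\{j(t)+(\tau/t)^{\nu/2}j(\tau)\}. \tag{14}$$

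*Step 3: combining the bounds.* Direct integration shows that
$$\frac{\varphi_\tau(r)}{|r|^2}=\int_0^\tau(t/\tau)^\nu t^{-3}\varphi_t(r)\,dt .$$
Hence $\langle\Delta\hat\beta_1\rangle_{\tau,\tau}=\int_0^\tau(t/\tau)^\nu t^{-3}\langle\Delta\,y^Tr\rangle_{\tau,t}\,dt$. Substituting $t=u\tau$ and using (12)–(14),
$$j(\tau)^2\le2\sqrt{\mathcal I}\int_0^1\Big[2u^{\nu-1}j(u\tau)+\sqrt\nu\,u^{\nu-2}(1-u)\{j(u\tau)+u^{-\nu/2}j(\tau)\}\Big]du .$$
Fix $\tau_0$ and let $J=\sup_{t\le\tau_0}t\,j(t)$, which is finite by (12). For $\tau\le\tau_0$, the last display gives $\tau j(\tau)^2\le2\sqrt{\mathcal I}JK_\nu$, where
$$K_\nu=\frac2{\nu-1}+\frac{\sqrt\nu}{(\nu-1)(\nu-2)}+\frac4{\sqrt\nu\,(\nu-2)}\le\frac{13}\nu .$$
Multiplying by $\tau\le\tau_0$ and taking the supremum gives $J^2\le2\tau_0\sqrt{\mathcal I}JK_\nu$. Thus $j(\tau_0)\le J/\tau_0\le26\sqrt{\mathcal I}/\nu$. ∎

Now let $p-1\le2$. For $L>1$, take $\psi(\gamma)=\min\{1,\log_+(L/|\gamma|)/\log L\}$. This function equals one on the unit ball, and $\int|\nabla\psi|^2\to0$ as $L\to\infty$. Lemma C gives $E_{\gamma,\tau}\Delta^2=0$ for almost every $\gamma$ in that ball. Hence $\Delta=0$ almost surely, which proves Theorem 3.2(ii). ∎

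## Appendix D: Proof of Theorem 3.3(i) and (iii)

Assume (5), so that Theorem 3.2(i) applies. Let $\mathcal U$ be the open set on which $G\succ0$. By (1), it is the whole parameter space if $M=\emptyset$, and it is $\{\beta_M\ne0\}$ if $|M|=1$.

We construct a correction that is efficient on a compact part of $\mathcal U$ and whose possible loss is exponentially small. We then cover that loss with the gain (4).

**Step 1: a localized correction.** Fix a continuous $\chi:\mathcal U\to[0,1]$ with compact support $K$, extended by zero. Constants below may depend on $\chi$, $p$ and the sequence of patterns, but not on $n$ or $\Sigma$.

Split the complete rows into groups of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, with second-moment matrices $\hat\Sigma_1$ and $\hat\Sigma_2$. Define $D_i$ like $D$, using group $i$ in place of all complete rows. Put
$$\Delta^{(1)}=(\chi H)(\hat\Sigma_2)D_1,\qquad\Delta^{(2)}=(\chi H)(\hat\Sigma_1)D_2,\qquad\Delta^\chi=\frac{n_1\Delta^{(1)}+n_2\Delta^{(2)}}n .$$
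By independence, these are corrections. We claim that, for some $c>0$ and all large $n$,
$$\mathcal G(\Delta^\chi)\succeq-e^{-cn}\ell^{-12}I_p\quad\text{for every }\Sigma. \tag{15}$$
By concavity it suffices to treat $\Delta^{(1)}$, since the argument for $\Delta^{(2)}$ is the same.

**Step 2: when $\hat\Sigma_2$ is accurate.** With $v=H(\Sigma')D_1$, define
$$Q_n(\Sigma,\Sigma')=-nE_\Sigma\{(\hat\beta-\beta)v^T+v(\hat\beta-\beta)^T+vv^T\mid\hat\Sigma_2=\Sigma'\}.$$
Since $\chi^2\le\chi$,
$$n\mathcal G(\Delta^{(1)})\succeq E\{\chi(\hat\Sigma_2)Q_n(\Sigma,\hat\Sigma_2)\}. \tag{16}$$

Under the conditioning, $\hat\beta$ is the map $\Sigma\mapsto\Sigma_x^{-1}\Sigma_{xy}$ evaluated at $(n_1\hat\Sigma_1+n_2\Sigma')/n$. This argument is at least $\Sigma'/3$, and on that convex region the second derivatives of the map grow at most linearly. A first-order Taylor expansion in $\hat\Sigma_1$ about $\Sigma$ therefore has remainder $O(1/n)$ in $L^2$, uniformly on compact sets of positive definite pairs $(\Sigma,\Sigma')$.

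Since $ED_1=0$, it follows that $Q_n$ converges locally uniformly to a continuous function $Q$. At $\Sigma'=\Sigma$, the conditional covariances satisfy $n\operatorname{Cov}(\hat\beta,D_1)\to-B$ and $n\operatorname{Cov}(D_1)\to2\Lambda_0+\Lambda_1$. Thus
$$Q(\Sigma,\Sigma)=2G-H(2\Lambda_0+\Lambda_1)H^T=H\Lambda_1H^T .$$
This is positive definite on $\mathcal U$, where $H$ has full row rank. By compactness there is $\epsilon>0$ such that, for large $n$, $Q_n(\Sigma,\Sigma')\succeq0$ whenever $\Sigma'\in K$ and $\|\Sigma-\Sigma'\|\le\epsilon$.

**Step 3: when $\hat\Sigma_2$ is inaccurate.** Only the event $\mathcal B=\{\hat\Sigma_2\in K,\ \|\hat\Sigma_2-\Sigma\|>\epsilon\}$ can contribute negatively to (16). It is independent of $D_1$. Also $E|\hat\beta-\beta|^2\le\ell^2$ and $E|D_1|^2\le C\ell^2$. Cauchy–Schwarz gives
$$\mathcal G(\Delta^{(1)})\succeq-C\ell^2P_\Sigma(\mathcal B)^{1/2}I_p. \tag{17}$$

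The matrix $\Sigma$ has an eigenvalue $\lambda$ with $\max(\lambda,1/\lambda)\ge\ell/(2p+2)$. For a corresponding unit eigenvector $e$, the variable $e^T\hat\Sigma_2e/\lambda$ is $\chi^2_{n_2}/n_2$. On $\mathcal B$, the number $e^T\hat\Sigma_2e$ lies in a fixed compact subset of $(0,\infty)$. The chi-squared Chernoff bound $(ue^{1-u})^{n_2/2}$, valid for the lower tail at $u<1$ and the upper tail at $u>1$, gives
$$P_\Sigma(\mathcal B)\le(C/\ell)^{n_2/2}\le\ell^{-n_2/4}$$
once $\ell$ exceeds a constant $\ell_0$. For $\ell\le\ell_0$, Bernstein's inequality gives $P_\Sigma(\mathcal B)\le Ce^{-c'n}$. In both cases $P_\Sigma(\mathcal B)\le\ell^{-28}e^{-c''n}$ for large $n$, uniformly in $\Sigma$. Together with (17), this proves (15).

**Step 4: conclusion.** Put
$$\bar\Delta^\chi=(1-1/n)\Delta^\chi+\Delta^*/n .$$
By concavity, (4) and (15), its gain is at least $(n^{-C_0-1}-e^{-cn})\ell^{-12}I_p$. For large $n$ this is positive definite for all $\Sigma$ simultaneously.

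On a compact subset of the interior of $\{\chi=1\}$, we have $E\|(\chi H)(\hat\Sigma_i)-H(\Sigma)\|^2\to0$ uniformly. Also $D=(n_1D_1+n_2D_2)/n$ and $E|\Delta^*|^2\le4\operatorname{tr}\operatorname{Cov}(\hat\beta)$. Independence of the two groups then gives $nE|\bar\Delta^\chi-H(\Sigma)D|^2\to0$. Hence $n\mathcal G(\bar\Delta^\chi)\to G$ uniformly on that subset.

Choose compact sets $K_i$ increasing to $\mathcal U$, and functions $\chi_i$ equal to one near $K_i$. Choose strictly increasing $N_i$ so that, for all $n\ge N_i$, the gain of $\bar\Delta^{\chi_i}$ is positive definite everywhere and satisfies $\|n\mathcal G-G\|\le1/i$ on $K_i$. Use $\bar\Delta^{\chi_i}$ when $N_i\le n<N_{i+1}$. For $n<N_1$, use $\Delta^*$ if $n\ge15$ and zero otherwise. This proves (i).

For (iii), delete the coordinates in $M$ from $\hat\beta$, $\beta$ and $\Delta^*$, and the corresponding rows from $B$ and $H$. By (1), $G_{AA}\succ0$ everywhere. The last sentence of Appendix B supplies (4), and the same proof applies. ∎

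## Appendix E: Proofs of Theorem 3.3(ii) and Proposition 3.4

**Theorem 3.3(ii).** By (1), $G_{ll}>0$ whenever $\beta_l\ne0$. If $p\le3$, the remaining assertion follows from Theorem 3.2(ii). Otherwise $|M|\ge2$. Relabel so that $1,2\in M$ and $l=2$. Restrict attention to an infinite set of sample sizes at which the estimator is safe and for which $\sum1/n<\infty$. We write $\Delta_1,\Delta_2$ for the first two coordinates of the correction.

For $t\in\mathbb R$, replace the predictor $X_2$ by $X_2+tX_1$. The incomplete rows are unaffected. The coefficient of $X_1$ becomes $\beta_1-t\beta_2$, and its CC estimator becomes $\hat\beta_1-t\hat\beta_2$. By safety, Lemma C applies in these coordinates to $\Delta_1-t\Delta_2$.

For each $\Sigma$ with $\beta_2\ne0$, exactly one value, $t=\beta_1/\beta_2$, makes the new first coefficient zero. Hence $\theta=(t,\Sigma_0,\gamma,\tau)$ is a smooth coordinate system on $\{\beta_2\neq0\}$, where $(\Sigma_0,\gamma,\tau)$ are defined as in Appendix C for the new predictors. Put
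$$e_n(\theta)=n^2E_\theta(\Delta_1-t\Delta_2)^2,\qquad\theta_n=(t+n^{-1/2},\Sigma_0,\gamma,\tau).$$

For fixed $\psi$, the bound in Lemma C is $O(n^{-3})$, locally uniformly in $(t,\Sigma_0,\tau)$. So the integrals of $e_n(\theta)$ and $e_n(\theta_n)$ over any compact set of $\theta$ are $O(1/n)$. These integrals are summable along our sample sizes. Therefore $e_n(\theta)\to0$ and $e_n(\theta_n)\to0$ for almost every $\theta$.

Fix such a $\theta$. The laws of the data under $\theta$ and $\theta_n$ are mutually contiguous, by local asymptotic normality (van der Vaart 1998, Chapters 6 and 7). Thus both
$$n(\Delta_1-t\Delta_2)\qquad\text{and}\qquad n\{\Delta_1-(t+n^{-1/2})\Delta_2\}$$
tend to zero in $P_\theta$-probability. Subtracting gives $\sqrt n\,\Delta_2\to0$ in probability.

Consequently $\sqrt n(\hat\beta_2+\Delta_2-\beta_2)$ has the same normal limit as $\sqrt n(\hat\beta_2-\beta_2)$. Fatou's lemma gives $\limsup n\mathcal G_{22}\le0$ along our sample sizes, while safety gives $\mathcal G_{22}\ge0$. This proves (ii) and completes the proof of Theorem 3.3. ∎

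**Proposition 3.4.** Safety and the Cramér–Rao inequality give $0\preceq G'\preceq G$. By Theorem 3.3(ii), at almost every $\Sigma$ the diagonal of $G'$ vanishes on $M$. Its rows and columns in $M$ therefore vanish too. We may also assume $\beta_M\ne0$.

Write $Y=X_S^T\delta+e$ for the regression of $Y$ on $X_S$. Given $a_S$, choose $a_M$ so that $a^T\beta=a_S^T\delta$. Then $U=a^T\Sigma_x^{-1}X$ is uncorrelated with $e$, and
$$E(U\mid X_S,Y)=a_S^T\Sigma_S^{-1}X_S,\qquad E(\varepsilon\mid X_S,Y)=\sigma^2e/s^2 .$$
These two variables are independent. Their product is the projection of $U\varepsilon$ on the centered entries of $q_S$, and it has variance $\sigma^4a_S^T\Sigma_S^{-1}a_S/s^2$.

With one pattern, $\Lambda_0+\Lambda_1=(1+1/\lambda_S)\operatorname{Cov}(q_S)$. Hence $a^TGa=a^TG_Sa$, and so $a^TG'a\le a^TG_Sa$. Neither side of this inequality depends on $a_M$, so it holds for every $a$. ∎
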